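# Revenue Maximization in Incentivized Social Advertising in Almost-Linear Time per Advertiser and Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized social advertising, a host gives disjoint sets of seed users to $h$ advertisers. Each advertiser's budget must pay both for its seeds and for the engagements they cause. The known scalable algorithms store samples for all advertisers, can take quadratic time even for one, and have ratios that depend on the network or vanish as $h$ grows.

We give a randomized algorithm for independent cascades on any directed network with $n$ users and $m$ arcs. For fixed $\varepsilon>0$, and up to polylogarithmic factors, it takes time $(n+m)2^{O(\sqrt{\log n})}$ per advertiser and working memory $n+m$ in total. With high probability it respects every budget. Compared with the best allocation in which no single seed consumes more than a fraction $\kappa\le1-\varepsilon$ of its advertiser's budget, its expected revenue has ratio at least $\max\{1-1/e-2\sqrt\kappa,\ 0.158\}-\varepsilon$, for every $h$. The ratio is optimal as $\kappa\to0$ unless NP $\subseteq$ BPP. The time is optimal up to subpolynomial factors under the Orthogonal Vectors hypothesis.

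The main tool is an inequality for directed cascades. It shows that $2^{O(\sqrt{\log n})}$ simulations of the current seeds expose all the marginal gain that a greedy algorithm needs.

## 1 Introduction

A social platform can start an advertising campaign by paying a few users to endorse the ad, which then spreads to their followers. A large platform runs many campaigns at once, and they compete for the same endorsers.

**Incentivized social advertising.** Aslay, Bonchi, Lakshmanan and Lu [1] formalized the platform's task as the Revenue Maximization problem (RM). They gave two greedy algorithms with network-dependent ratios and implemented them with reverse-reachable (RR) sets. In their largest experiment, memory grows from 3.4 GB for one advertiser to 67.5 GB for twenty. Reducing it is their first open problem.

Han et al. [2] later obtained network-independent ratios: $1/3$ for one advertiser, about $1/(2h+2)$ for $h\in\{2,3\}$, and about $1/(h+6)$ for $h\ge4$. Their scalable version also uses RR sets and may slightly exceed budgets.

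**Obstacles to scalability.** Ordinary influence maximization can now be approximated in nearly linear time [3, 4]. RM presents three further difficulties.

First, the most influential users may be unaffordable. Suppose they form a strongly connected core, with arcs of probability one, that holds half of the network, while every affordable user has constant spread. Seeing a given affordable user then takes $\Omega(n)$ RR sets, and half of those traverse the core.

Second, as observed in [1], cost-sensitive selection needs the marginal gain of every user. A cheap user with a tiny gain may be the best choice.

Third, advertisers compete for seeds, so their sets cannot be chosen separately. Yet even one stored number per user and advertiser is $hn$ numbers.

**Revenue maximization at scale.** Call a seed *$\kappa$-small* for an advertiser if, used alone, its incentive and expected engagements cost at most a fraction $\kappa$ of the budget. Let $\mathrm{OPT}_\kappa$ be the optimum over allocations that use only $\kappa$-small seeds, so that $\mathrm{OPT}_1=\mathrm{OPT}$. This places no restriction on the network. Other users remain in it and pass ads on.

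**Theorem 1.** *Fix $\varepsilon\in(0,0.1]$. There is a randomized algorithm that, given an RM instance, $\kappa\in(0,1-\varepsilon]$ and $\delta\in(0,\varepsilon/16]$, returns an allocation that is feasible with probability at least $1-\delta$. Its expected revenue, counting an infeasible output as zero, is at least*
$$\Big(\max\big\{1-\tfrac1e-2\sqrt\kappa,\ 0.158\big\}-\varepsilon\Big)\,\mathrm{OPT}_\kappa .$$
*It makes $O(\log(nh))$ passes over the advertisers, runs in time $h(n+m)\,2^{O(\sqrt{\log n})}\operatorname{polylog}(h/\delta)$, and uses $(n+m)\operatorname{polylog}(nh/\delta)$ words of working memory.*

Running the algorithm with budgets enlarged by the factor $1/(1-\varepsilon)$ and with $\kappa=1-\varepsilon$ gives $(0.158-\varepsilon)\mathrm{OPT}$ on every instance. This is the kind of budget relaxation used in [2], and the ratio improves on theirs for all $h\ge3$ when $\varepsilon$ is small.

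**Contributions and roadmap.**

- After stating the problem (Section 2), we show that neither the ratio $1-1/e$ nor the product $h(n+m)$ can be substantially improved. We then give an algorithm that coordinates the advertisers through one price per user and keeps no data structure for any advertiser (Section 3).
- We show that rare cascades carry little of the marginal value of any seed set. This yields an almost-linear-time oracle for the marginal gains of all users, whose answer is valid against all $2^n$ competing sets at once (Section 4).

Section 5 covers related work and Section 6 lists open problems.

## 2 Problem statement

**Propagation model.** The network is a directed graph $G=(V,E)$ with $n\ge2$ nodes and $m$ arcs. For ad $i$, each arc $e$ is *live* independently with probability $p^i_e$. We write $u\to w$ if a live path, possibly empty, leads from $u$ to $w$. Let $R_w=\{u:u\to w\}$. The spread of a set $S$ is $\sigma_i(S)=\sum_w\Pr[S\cap R_w\ne\emptyset]$.

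In the topic-aware model used in [1], ad $i$ has a distribution $\gamma_i$ over $L$ topics, and $p_e^i=\sum_l\gamma_i^lp_e^l$ is a mixture of per-topic probabilities. Our algorithm allows arbitrary $p_e^i$.

**Business model.** Advertiser $i$ has a budget $B_i>0$ and a cost per engagement $cpe(i)>0$. Seeding $u$ requires an incentive $c_i(u)\ge0$. For a vector $c$ we write $c(S)=\sum_{u\in S}c(u)$. The host's revenue and the advertiser's payment are
$$\pi_i(S)=cpe(i)\,\sigma_i(S),\qquad \rho_i(S)=\pi_i(S)+c_i(S).$$
Both are monotone and submodular [5]. We write $\pi_i(u\mid S)=\pi_i(S\cup\{u\})-\pi_i(S)$. The seed $u$ is $\kappa$-small for $i$ if $\rho_i(\{u\})\le\kappa B_i$.

**Problem 1 (RM [1]).** *Find pairwise disjoint $S_1,\dots,S_h\subseteq V$ that maximize $\sum_i\pi_i(S_i)$ subject to $\rho_i(S_i)\le B_i$ for all $i$.*

**Computational model.** Arithmetic, exponentials, logarithms and uniform random draws have unit cost. The input is read-only, and one advertiser's data can be read in time $O(n+m)$. Mixing $L$ topics adds $O(mL)$ to each read.

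**Correlation inequalities.** We use two known facts about independently live arcs, or independent bits in general in the first case.

- *Harris [6].* Two increasing functions of independent bits have nonnegative covariance. So do two decreasing functions.
- *Van den Berg, Häggström and Kahn [7, Theorem 1.3 and its directed version in Section 3].* Let $C$ be the set of nodes reachable from a node $s$. Conditionally on $s\not\to w$, two increasing functions of $C$ have nonnegative covariance. So do two decreasing functions.

## 3 Hardness and Approximation

**Hardness.** The Orthogonal Vectors (OV) hypothesis concerns two lists of $k$ vectors in $\{0,1\}^L$, with $L=\lceil\log^2k\rceil$. It says that for no constant $c>0$ can a randomized algorithm detect an orthogonal pair across the lists in time $O(k^{2-c})$. It follows from the randomized Strong Exponential Time Hypothesis [8].

**Theorem 2.** *Fix $\kappa,\varepsilon,c\in(0,1)$, and consider instances in which every feasible seed is $\kappa$-small.*

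*(a) Unless NP $\subseteq$ BPP, no polynomial-time algorithm has expected revenue $(1-1/e+\varepsilon)\mathrm{OPT}$, even for $h=1$.*

*(b) Under the OV hypothesis, no algorithm with running time $O((h(n+m))^{1-c})$ has expected revenue $\varepsilon\,\mathrm{OPT}$. This holds even for topic-aware instances whose description has size $(n+m+h)\operatorname{polylog}n$.*

*Proof.* (a) Take a Max $k$-Cover instance. We may assume $k\ge2/\kappa$, since smaller $k$ can be handled by enumeration. Create a node for each set and $Q=\lceil2k/\varepsilon\rceil$ nodes for each element. Join each set to all copies of its elements with probability one.

Let $cpe=1$, let all incentives be $n+1$, and let $B=k(n+1)+n$. Every seed is $\kappa$-small, and the feasible sets are those of size at most $k$. A feasible set whose set-nodes cover $j$ elements earns between $Qj$ and $Qj+k$. The algorithm would therefore approximate Max $k$-Cover within $1-1/e+\varepsilon/2$ in expectation. With repetition, this contradicts [9].

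(b) We may assume that no vector is zero. Each vector $a$ of the first list becomes an ad with topic distribution $a/\|a\|_1$. Create a hub with arcs of probability one to $Q=k(L+1)\lceil\log k\rceil$ leaves. Each vector $b$ of the second list becomes a source $u_b$, joined to the hub by a private path of $\lceil L\ln Q\rceil$ arcs. These arcs have probability $1-b_l$ in topic $l$.

Let $cpe=1$ and $B_i=n/\kappa$. Sources have incentive zero, and all other nodes have incentive $B_i$. The feasible sets are exactly the sets of sources, and sources are $\kappa$-small.

If $a\perp b$, then $u_b$ has spread at least $Q$ for ad $a$. Otherwise each arc on its path has probability at most $1-1/L$, and its spread is at most $L+1$. So an allocation that uses no orthogonal pair earns at most $k(L+1)\le Q/\log k$.

If an orthogonal pair exists, the algorithm's output must therefore use one with probability at least $\varepsilon-1/\log k$. This can be checked in time $O(kL)$. Since $h=k$ and $n+m=k\operatorname{polylog}k$, the OV hypothesis would fail. ∎

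**Approximation analysis.** Put $\eta=\varepsilon/16$. We omit the index $i$ when discussing one advertiser.

For $x\in[0,\infty]^V$, seed each $u$ independently with probability $1-e^{-x_u}$. The expected revenue is
$$F(x)=cpe\sum_w\mathbb E\big[1-e^{-x(R_w)}\big].\tag{1}$$
The function $F$ is concave and nondecreasing, with $F(0)=0$. Its derivative $\partial_uF(x)$ is the expected marginal gain of $u$ over the random seed set.

Fix an order on $V$. For $u\in O\subseteq V$, let $\psi_O(u)=\pi(u\mid\{v\in O:v<u\})$. These shares sum to $\pi(O)$.

**Definition 1 (Oracles).** A *value oracle* returns a number in $[F(x),(1+\eta)F(x)]$. A *gain oracle* returns a vector $g\ge0$ such that
$$g(u)\le\partial_uF(x)\quad\text{for all }u\in V,\tag{G1}$$
$$\sum_{u\in O}\min\{g(u),\psi_O(u)\}\ge(1-\eta)\pi(O)-F(x)\quad\text{for all }O\subseteq V.\tag{G2}$$

Taking $x$ infinite on $S$ and zero elsewhere, a value oracle also estimates $\pi(S)$, and hence $\rho(S)$, from above within a factor $1+\eta$. A gain oracle may badly underestimate individual gains. Condition (G2) only limits the total that it misses inside any one set.

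In the rest of this section we assume that all oracle answers are correct. Section 4 implements the oracles.

Call $u$ *admissible* if its estimated singleton payment is at most $\kappa'B$, where $\kappa'=(1+\eta)\kappa\le1$. Every $\kappa$-small seed is admissible, and every admissible seed is $\kappa'$-small. We use only these two facts, so admissibility can be recomputed whenever it is needed.

### 3.1 The Demand of One Advertiser

Suppose users have prices $q\ge0$. These are internal to the algorithm, and nobody pays them. For a revenue target $0<t<B$ and a price allowance $P>0$, consider the constraints
$$x_u\le1\ \text{ for all }u,\qquad \frac{c\cdot x}{B-t}\le1,\qquad\frac{q\cdot x}{P}\le1.\tag{2}$$
Keep only the admissible users whose coefficients in (2) are at most one. Write the constraints on them as $Ax\le\mathbf 1$, and put
$$\beta=\frac{\ln(n+2)}\eta,\qquad \zeta=\frac{\eta^2}{3\ln((n+2)/\eta)},\qquad T=\frac{3\ln(n/\eta)}{\zeta\eta},\qquad \Phi(x)=\frac1\beta\ln\sum_je^{\beta(Ax)_j}.$$

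**Algorithm 1: Grow$(t,P)$**

1. If no user is kept, reject. Otherwise set $x_u=\eta/n$ on kept users and zero elsewhere.
2. Repeat at most $\lfloor T\rfloor+1$ times:
   - Get an estimate $\hat F$ of $F(x)$, and set $\theta=(1-2\eta)t-\hat F$.
   - If $\Phi(x)\ge1$ or $\theta\le0$, leave the loop.
   - Get gains $g$ at $x$. Multiply $x_u$ by $1+\zeta$ simultaneously for all kept $u$ with $g(u)\ge\theta\,\partial_u\Phi(x)$.
3. Divide $x$ by $1+\zeta$. Accept if the estimate of $F(x)$ is at least $(1-1/e-7\eta)t$.

Let $\alpha=1-1/e-8\eta$.

**Lemma 1.** *An accepted vector satisfies (2) and $F(x)\ge\alpha t$. Grow accepts whenever some set $O$ of admissible users has $\pi(O)\ge t$ and $\mathbf 1_O$ satisfies (2).*

*Proof.* Initially $Ax\le\eta\mathbf 1$ and $\Phi\le2\eta$. Before any update we have $\max_j(Ax)_j\le\Phi<1$, so after it $Ax\le(1+\zeta)\mathbf 1$. Together with the acceptance test, this proves the first statement.

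Now suppose $O$ exists. All its members are kept. We first bound the number of updates.

The sum $\sum_{u\in O}\partial_u\Phi$ is a convex combination of the entries of $A\mathbf 1_O$, so it is at most one. In any update, the members of $O$ that are not raised therefore have total gain at most $\theta$. By (G2), those that are raised have total share at least
$$(1-\eta)\pi(O)-F(x)-\theta\ \ge\ (1-\eta)\pi(O)-(1-2\eta)t\ \ge\ \eta\,\pi(O).$$
A coordinate is raised only while it is below one, hence at most $3\ln(n/\eta)/\zeta$ times. The shares are fixed and sum to $\pi(O)$. So there are at most $T$ updates, and the loop ends through its test.

If it ends with $\theta\le0$, then $F(x)\ge(1-3\eta)t$.

Suppose instead that it ends with $\Phi\ge1$. Consider an update from $x$ to $x+\Delta$, where $0\le\Delta\le\zeta x$ and $F(x)<t$. For $\lambda=x(R_w)$ and $d=\Delta(R_w)\le\zeta\lambda$,
$$e^{-\lambda}(1-e^{-d})\ge e^{-\lambda}d-\zeta^2e^{-\lambda}\lambda^2/2\ge e^{-\lambda}d-\zeta^2(1-e^{-\lambda}).$$
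With (1), (G1) and the update rule, this gives
$$F(x+\Delta)-F(x)\ge\theta\,\nabla\Phi(x)\cdot\Delta-\zeta^2t .$$
Along the update, each exponential in $\Phi$ grows by a factor between $1$ and $e^{\beta\zeta}\le e^{\eta}$. Hence $\nabla\Phi(x)\cdot\Delta\ge(1-\eta)\phi$, where $\phi=\Phi(x+\Delta)-\Phi(x)$.

Let $D=\max\{0,(1-3\eta)t-F(x)\}$, so that $\theta\ge D$. After the update, the new value of $D$ is at most $De^{-(1-\eta)\phi}+\zeta^2t$. The increments $\phi$ sum to at least $1-2\eta$, and $T\zeta^2\le\eta$. At the end, therefore,
$$D\le(e^{-1+3\eta}+\eta)t\le(1/e+3\eta)t .$$

In both cases $F(x)\ge(1-1/e-6\eta)t$. By concavity, step 3 loses at most a factor $1+\zeta$, so Grow accepts. ∎

The procedure **Demand$(q)$** runs Grow for every $t=cpe\,(1+\eta)^j<\min\{B,\,n\cdot cpe\}$ with integer $j\ge-1$, and every $P\in\{\eta t,2\eta t,\dots,\lceil1/\eta\rceil\eta t\}$. Among the accepted pairs $(x,t)$ and the pair $(0,0)$, it returns one that maximizes $\alpha t-q\cdot x$.

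**Lemma 2.** *The returned pair satisfies $x\in[0,1]^V$, $F(x)\ge\alpha t$ and $t+c\cdot x\le B$. For every set $O$ of admissible users with $\rho(O)\le B$,*
$$\alpha t-q\cdot x\ge\max\{0,\ (\alpha-2\eta)\pi(O)-q(O)\}.$$

*Proof.* Only the comparison with a nonempty $O$ needs proof. Some target $t'$ satisfies $t'<\pi(O)\le(1+\eta)t'$. If $q(O)>t'$, then $(\alpha-2\eta)\pi(O)-q(O)<0$ and we are done.

Otherwise some allowance $P$ lies in $[q(O),q(O)+\eta t']$. Also $c(O)\le B-t'$. By Lemma 1, Grow$(t',P)$ accepts, with objective value at least $(\alpha-\eta)t'-q(O)\ge(\alpha-2\eta)\pi(O)-q(O)$. ∎

### 3.2 Coordinating the Advertisers

A preliminary pass finds an admissible pair $(u^*,i^*)$ with the largest cost per engagement, which we call $M$. If there is none, then $\mathrm{OPT}_\kappa=0$ and we return the empty allocation. Advertisers with $cpe(i)>M$ have no $\kappa$-small seed and are skipped from now on. The user $u^*$ is always treated as admissible for $i^*$.

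Let $K=\lceil\eta^{-2}\ln(ehn^2)\rceil$.

**Algorithm 2: Allocate**

1. Give each user a price $q_u=M/n$, a counter equal to zero, and an independent uniform threshold in $[0,(1+3\eta)K]$.
2. Repeat $K$ times:
   - For each advertiser $i$ in turn, compute $(x,t)=\mathrm{Demand}_i(q)$. For every $u$, multiply $q_u$ by $1+\eta x_u$ and add $x_u$ to the counter of $u$. If this moves the counter past its threshold, assign $u$ to $i$. Then discard $x$.
   - Multiply all prices by $1-\eta$.
3. For each $i$, apply Trim (Section 3.3) to the set of users assigned to $i$.

Let $\bar x_i$ and $\bar t_i$ be the averages of advertiser $i$'s $K$ demands. They occur only in the analysis.

**Lemma 3.** *We have $\sum_i\alpha\bar t_i\ge(\alpha-3\eta)\mathrm{OPT}_\kappa$, and $\sum_i\bar x_{iu}\le1+3\eta$ for every $u$.*

*Proof.* Consider an allocation attaining $\mathrm{OPT}_\kappa$, and the allocation that only gives $u^*$ to $i^*$. Let $(O_i)$ be the better of the two. Its revenue $Z$ is at least $\max\{\mathrm{OPT}_\kappa,M\}$.

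Let $\Psi=\eta^{-1}\sum_uq_u$. In one pass, suppose advertiser $i$ sees prices $q^i$ and demands $(x_i,t_i)$. The advertisers' turns raise $\Psi$ by exactly $\sum_iq^i\cdot x_i$.

The final discount lowers $\Psi$ by the sum of the prices just before it. That sum is at least $\sum_iq^i(O_i)$, because prices only rise before the discount and the $O_i$ are disjoint. So Lemma 2 gives
$$\sum_i\alpha t_i\ge(\alpha-2\eta)Z+\Psi_{\rm after}-\Psi_{\rm before}.$$
Average over the passes. The potential is nonnegative and starts at $M/\eta\le K\eta Z$, which proves the first claim.

By Lemma 2, $q\cdot x\le\alpha t\le nM$ in every turn. A turn therefore raises a price by at most $\eta nM$. By induction, $q_u\le hnM$ after each discount. Since $1+\eta x\ge(1+\eta)^x$ on $[0,1]$,
$$(1+\eta)^{K\sum_i\bar x_{iu}}(1-\eta)^K\le hn^2 .$$
Taking logarithms gives $\sum_i\bar x_{iu}\le(\eta+2\eta^2)/(\eta-\eta^2/2)\le1+3\eta$. ∎

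The demands do not depend on the thresholds, so we may condition on them. By Lemma 3, advertiser $i$ then receives a random set $S_i$ that contains each $u$ independently with probability $y_{iu}=\bar x_{iu}/(1+3\eta)$.

Put $a_i=\alpha\bar t_i/(1+3\eta)$. Concavity of $F_i$, the inequality $y\ge1-e^{-y}$, and Lemmas 2 and 3 give
$$\mathbb E\,\pi_i(S_i)\ge F_i(y_i)\ge a_i,\qquad a_i+c_i\cdot y_i\le B_i,\qquad\sum_ia_i\ge(1-\tfrac1e-13\eta)\mathrm{OPT}_\kappa.\tag{3}$$

### 3.3 Enforcing the Budgets

The procedure **Trim** orders $S$ uniformly at random. If the estimated payment of $S$ is at most $B$, it returns $S$. Otherwise it uses binary search to find a prefix $Q$, followed by a user $v$, such that the estimated payment is at most $B$ for $Q$ and more than $B$ for $Q\cup\{v\}$. It returns whichever of $Q$ and $\{v\}$ has the larger estimated revenue. Both are feasible.

**Lemma 4.** *Under (3), Trim earns at least $a\cdot\max\{1-2\eta-3\sqrt{\kappa'},\ (1-\eta)^2/4\}$ in expectation.*

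*Proof.* Assume $a>0$. Generate $S$ and its order by independent arrival times, where $u$ has arrived by time $s\in[0,1]$ with probability $sy_u$. Let $S_s$ be the set of arrivals by time $s$, and let $f(s)=\mathbb E\,\pi(S_s)$. The derivative
$$f'(s)=\sum_uy_u\,\mathbb E\,\pi(u\mid S_s\setminus\{u\})$$
is nonincreasing, so $f(s)\ge sf(1)\ge sa$. Hence if $f(s)=\lambda a$, then $s\le\lambda$ and
$$\mathbb E\,\rho(S_s)=\lambda a+s\,c\cdot y\le\lambda B.\tag{4}$$

For $b>0$, let $S^b$ be the shortest prefix with payment above $bB$, or all of $S$ if there is none. Summing marginal gains in order of arrival,
$$\begin{aligned}\mathbb E\,\pi(S^b)&=\int_0^1\sum_uy_u\,\mathbb E\big[\pi(u\mid S_s\setminus\{u\})\,\mathbf 1\{\rho(S_s\setminus\{u\})\le bB\}\big]\,ds\\&\ge\int_0^1f'(s)\Pr[\rho(S_s)\le bB]\,ds.\end{aligned}\tag{5}$$
The inequality uses Harris's inequality, since both factors decrease with $S_s$. We substitute $\lambda=f(s)/a$ in (5) for two values of $b$.

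First take $b=1-\eta$. Markov's inequality and (4) give $\mathbb E\,\pi(S^b)\ge a\int_0^b(1-\lambda/b)\,d\lambda=ab/2$. If Trim does not return $S$, then $\rho(Q\cup\{v\})>(1-\eta)B$, so $S^b\subseteq Q\cup\{v\}$. In either case Trim earns at least $(1-\eta)\pi(S^b)/2$. This gives the second bound.

Next take $b=1-\eta-\kappa'$, which we may assume is positive. Then $\rho(S^b)\le(1-\eta)B$, so Trim returns $S$ or else $S^b\subseteq Q$. It therefore earns at least $(1-\eta)\pi(S^b)$.

The differences $\rho(S_s)-\rho(S_s\setminus\{u\})$ lie in $[0,\kappa'B]$ and sum to at most $\rho(S_s)$. By the Efron–Stein inequality, $\operatorname{Var}\rho(S_s)\le\kappa'B^2$ when $\lambda\le1$. Chebyshev's inequality now gives
$$\mathbb E\,\pi(S^b)\ge a\int_0^b\Big(1-\min\Big\{1,\frac{\kappa'}{(b-\lambda)^2}\Big\}\Big)d\lambda\ge a\big(b-2\sqrt{\kappa'}\big).$$
Since $\kappa'\le\sqrt{\kappa'}$, the first bound follows. ∎

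**Theorem 3.** *With correct oracles, Allocate returns a feasible allocation with expected revenue at least $(\max\{1-1/e-2\sqrt\kappa,\ 0.158\}-15\eta)\,\mathrm{OPT}_\kappa$.*

*Proof.* Each user is assigned at most once. Combine (3) with Lemma 4, using $3(1-1/e)\sqrt{1+\eta}<2$ and $(1-1/e)/4>0.158$. ∎

**Discussion.** Concavity is what saves the memory. The average of an advertiser's demands is worth at least their average value, and the thresholds sample from that average without storing it.

## 4 Scalable Algorithms

It remains to implement the oracles. We work with one ad and scale $cpe$ to one.

### 4.1 Scalable Spread Estimation

We need a subroutine that estimates all singleton spreads within a relative error. It applies the RESTART method of rare-event simulation [10] to a reverse search.

Fix a node $z$ and let $r(v)=\Pr[v\to z]$. Write $u\to U$ if $u$ reaches some node of $U$.

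**Lemma 5.** *If $U\neq\emptyset$ and $r(v)\ge\tau>0$ for all $v\in U$, then $\Pr[u\to U]\le(\ln|U|+2)\,r(u)/\tau$ for every $u$.*

*Proof.* Let $f(U)=\Pr[u\to U]$. If $u\notin R_z$, every live path from $u$ avoids $R_z$. Given $R_z$, the arcs between nodes outside it have their original law. Hence, for every set $U$,
$$f(U)\le r(u)+\mathbb E f(U\setminus R_z).$$
Iterate this $k=\lceil\ln|U|/\tau\rceil$ times with independent copies of $R_z$, and then take a union bound:
$$f(U)\le k\,r(u)+\sum_{v\in U}(1-\tau)^k\Pr[u\to v].$$
By Harris's inequality, $\Pr[u\to v]\le r(u)/\tau$. The claim follows. ∎

**Lemma 6.** *For fixed $\xi>0$, one can estimate $\sigma(\{u\})$ for all $u$ within a factor $1\pm\xi$, with failure probability $\delta$, in time and space $(n+m)\operatorname{polylog}(n/\delta)$. The same holds for $F(x)$ if some coordinate of $x$ is at least $n^{-O(1)}$.*

*Proof.* **Preparation.** Add a sink $z$, with an arc of probability $p_0=\xi/(3n)$ from every user. Then $r(u)/p_0$ lies between $(1-\xi/3)\sigma(\{u\})$ and $\sigma(\{u\})$. For $F(x)$, also add a source with an arc of probability $1-e^{-x_u}$ to each $u$. It suffices to estimate, within a small constant relative error, all values $r(u)\ge2^{-\Lambda}$ for a suitable $\Lambda=O(\log n)$.

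Replace each arc by a path of at most $\Lambda+2$ arcs with the same product of probabilities. Give all arcs but the first probability $1/2$. The first can be given probability at least $1/2$ unless the path has the full length $\Lambda+2$.

A labeling $\ell$ of the nodes by $\{0,\dots,k\}$, with $k\le\Lambda$ and $\ell(z)=0$, is *$k$-good* if
$$r(v)\le2^{1-\ell(v)}\ \text{ for all }v,\qquad r(v)\ge2^{-1-\ell(v)}\ \text{ whenever }\ell(v)<k.$$
The *level* of an arc $(v,y)$ is $\ell(v)$. Under a good labeling it is at most $\ell(y)+3$. Indeed, either $r(v)\ge r(y)/2$, or $r(y)\le2^{-\Lambda-1}$ and then $\ell(y)=k$.

**The search.** Given a $k$-good labeling, mark $z$ as discovered and call $\mathrm{Visit}_0(z)$. The procedure $\mathrm{Visit}_j(y)$ is as follows.

1. If no arc of level at least $j$ enters $y$, return.
2. Invoke $\mathrm{Visit}_{j+1}(y)$.
3. Test, once each, the level-$j$ arcs that enter $y$ or a node discovered during this call, including its subcalls. Whenever a tested arc is live and its tail $v$ is undiscovered, discover $v$ and immediately invoke $\mathrm{Visit}_{j+1}(v)$.

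By induction, a level-$j$ call tests all arcs of level at least $j$ into its argument and into the nodes it discovers. So this *plain* search discovers exactly $R_z$. It tests no arc twice.

In the *split* search, every invocation in steps 2 and 3 is executed twice, with fresh coins. The discoveries of the first execution are undone before the second begins. The part of any call that is not undone within that call is distributed as a plain call.

Let $K_u$ count all discoveries of $u\ne z$, including those that are undone. We estimate $r(u)$ by $2^{-\ell(u)}K_u$.

**Accuracy.** Fix $u\neq z$ and let $d=\ell(u)$. For a call of level $j\le d$, let $\omega$ be the probability that a plain call from the same entry state discovers $u$. Define a variable $Y$ for the call:

- If $j<d$, let $Y=\omega_1+\omega_2+\cdots$, where $\omega_i$ is the corresponding probability for its $i$-th invocation of level $j+1$.
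- If $j=d$, let $Y$ indicate that the call discovers $u$.

In both cases $Y$ has mean $\omega$, conditionally on the history at entry.

Let $X_j$ be $2^{-j}$ times the sum of $\omega$ over all level-$j$ calls, and let $X_{d+1}=2^{-d}K_u$. Then $X_0=r(u)$. Since each invocation produces two calls with the same entry state,
$$X_{j+1}-X_j=2^{-j}\sum_{\text{level-}j\text{ calls}}(Y-\omega).$$
Calls of one level run one after another, so this is a sum of martingale differences. In particular, $\mathbb EX_j=r(u)$ for all $j$.

Let $j<d$ and $U_j=\{v:\ell(v)\le j\}$. Consider a plain level-$j$ call at the start of its $i$-th invocation. The argument $y_i$ of this invocation lies in $U_j$. Every arc that the call has yet to test, and whose head is already discovered, either enters $y_i$ or has its tail in $U_j$.

So the call can still discover $u$ only if $u$ reaches $U_j$ along untested arcs. By Lemma 5,
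$$\mathbb E\Big[\sum_{i'\ge i}\omega_{i'}\ \Big|\ \text{history}\Big]\le\Pr[u\to U_j]\le\theta_j:=O(\log n)\,2^jr(u).$$
Since $Y^2\le2\sum_i\omega_i\sum_{i'\ge i}\omega_{i'}$, the conditional second moment of $Y$ is at most $2\theta_j\omega$. Therefore
$$\mathbb E(X_{j+1}-X_j)^2\le2^{1-j}\theta_j\,r(u)=O(\log n)\,r(u)^2 .$$
For $j=d$, the corresponding bound is $2^{-d}r(u)\le2\max\{r(u),2^{-k}\}^2$. By the triangle inequality, our unbiased estimator has standard deviation $O(\log^{3/2}n)\max\{r(u),2^{-k}\}$.

**Cost.** We have $\mathbb EK_y=2^{\ell(y)}r(y)\le2$. One discovery of $y$ causes $O(1)$ calls with argument $y$, because arcs entering $y$ have level at most $\ell(y)+3$. It causes $O(1)$ tests of each such arc, and it is scanned by at most $k+1$ enclosing calls. Discoveries are undone by popping a stack. One search therefore takes expected time $(n+m)\operatorname{polylog}n$.

Average $O(\log^3n)$ searches, aborting the average if it exceeds twenty times its expected time bound. Then take the median of $O(\log(n/\delta))$ such averages. For any fixed $\xi'>0$, this gives error at most $\xi'\max\{r(u),2^{-k}\}$ for all $u$, with failure probability at most $\delta/(\Lambda+1)$.

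**Finding the labels.** The zero labeling is $0$-good. Given a $k$-good labeling, estimate with $\xi'=1/4$. Promote to label $k+1$ every node $v\neq z$ of label $k$ whose estimate is at most $\frac34 2^{-k}$.

Promoted nodes have $r(v)\le2^{-k}$, and nodes left at label $k$ have $r(v)\ge2^{-k-1}$. The new labeling is thus $(k+1)$-good. Once $k=\Lambda$, a final estimate with $\xi'=\xi/3$ completes the proof. ∎

### 4.2 Scalable Marginal Gains

Subtracting two spread estimates does not recover a small marginal gain. We instead simulate the current seeds, delete the users they reach, and apply Lemma 6 to what remains.

Add a source $s$ with an arc of probability $1-e^{-x_u}$ to each $u$. Let $C\subseteq V$ be the set of users that $s$ reaches. Let $g_C(u)$ be the spread of $u$ in $G-C$, taken as zero if $u\in C$. Given $C$, the arcs leaving it are dead and the arcs of $G-C$ have their original law. Hence
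$$g_C(u)=\sum_w\Pr[u\to w,\ s\not\to w\mid C],\qquad\mathbb E\,g_C(u)=\partial_uF(x).\tag{6}$$

The difficulty is that this expectation may come from rare, unusually small cascades $C$, and these may be different for each $u$. The next theorem shows that ignoring all of them loses little.

For $O\subseteq V$, let $X_w$ be the first member of $O\cap R_w$ in the fixed order, or $\bot$ if there is none. Then $\psi_O(u)=\sum_w\Pr[X_w=u]$.

**Theorem 4 (Rare cascades).** *Let $0<\xi\le1/2$, and put*
$$D=2\xi^{-3/2}\sqrt{\ln(n^2/\xi)},\qquad\delta_0=\xi e^{-D}.$$
*For each $u$, let $\mathcal U_u\subseteq2^V$ be closed under taking subsets, with $\Pr[C\in\mathcal U_u]\le\delta_0$. Then for every $O\subseteq V$,*
$$\sum_w\Pr\big[s\not\to w,\ X_w\ne\bot,\ C\in\mathcal U_{X_w}\big]\le2\xi\,\sigma(O)+3\xi\,F(x).$$

*Proof.* Assume $O\ne\emptyset$ and fix $w$. Let $\mathcal E=\{s\not\to w\}$ and $f_w=\Pr[s\to w]$.

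Run a reverse search from $w$ in the graph that includes $s$. Each step tests an untested arc whose head is discovered and whose tail is not. Let $\mathcal F_j$ be the history after $j$ tests. The final history determines $\mathcal E$ and $X_w$. Consider the martingales
$$N_j=\Pr[\mathcal E\mid\mathcal F_j],\qquad H_j^u=\Pr[\mathcal E,\ C\in\mathcal U_u\mid\mathcal F_j].$$
Let $\tau$ be the first $j\ge0$ with $N_j<\xi$, or $\infty$ if there is none. Put $Z_j=N_j/N_{j-1}-1$ for $1\le j\le\tau$, and $Z_j=0$ afterwards.

**Step 1: one martingale controls all the others.** We claim that, for $j\le\tau$,
$$H_j^u=H_{j-1}^u\,(1+\vartheta_j^uZ_j),\quad\text{where }\vartheta_j^u\in[0,1]\text{ is determined by }\mathcal F_{j-1}.\tag{7}$$

Suppose step $j$ tests an arc $(v,y)$ of probability $p$. Given $\mathcal F_{j-1}$, write $N^{(0)},H^{(0)}$ for the two probabilities when this arc is set to dead. Write $N^{(1)},H^{(1)}$ for them when it is set to live.

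We already know that $y\to w$. So $\mathcal E$ holds with the arc live exactly when, with the arc dead, both $\mathcal E$ and $s\not\to v$ hold. In that case $C$ is the same in both configurations.

With the arc dead, the conditional law is a product measure. The events $\{s\not\to v\}$ and $\{C\in\mathcal U_u\}$ are decreasing in $C$. The inequality of van den Berg, Häggström and Kahn, applied conditionally on $\mathcal E$, gives
$$H^{(1)}N^{(0)}\ge H^{(0)}N^{(1)}.$$
We can therefore write $N^{(1)}=(1-a)N^{(0)}$ and $H^{(1)}=(1-b)H^{(0)}$ with $0\le b\le a\le1$, taking $b=0$ if $H^{(0)}=0$. We have $pa<1$ because $N_{j-1}>0$.

If $I$ indicates that the arc is live, then
$$Z_j=(p-I)\frac a{1-pa},\qquad H_j^u=H_{j-1}^u\Big(1+(p-I)\frac b{1-pb}\Big).$$
Since $b/(1-pb)\le a/(1-pa)$, this proves (7).

**Step 2: exceptional events shared by all users.** Optional stopping gives $\Pr[\mathcal E,\tau<\infty]\le\xi\Pr[\tau<\infty]$ and $f_w\ge(1-\xi)\Pr[\tau<\infty]$. Thus
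$$\Pr[\mathcal E,\ \tau<\infty]\le2\xi f_w.\tag{8}$$
Let $W=\sum_j\big(Z_j^2+\mathbb E[Z_j^2\mid\mathcal F_{j-1}]\big)$. We have $|Z_j|\le|N_j-N_{j-1}|/\xi$, and $\sum_j\mathbb E(N_j-N_{j-1})^2=\operatorname{Var}\mathbf 1_{\mathcal E}\le f_w$. So $\mathbb EW\le2f_w/\xi^2$, and
$$\Pr[W>2/\xi^3]\le\xi f_w.\tag{9}$$

**Step 3: a Gaussian tail for each user.** For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Since $0\le\vartheta^u_j\le1$, it follows for each $\lambda>0$ that
$$\exp\Big(\lambda\sum_{j\le k}\vartheta_j^uZ_j-\frac{\lambda^2}2\sum_{j\le k}\big(Z_j^2+\mathbb E[Z_j^2\mid\mathcal F_{j-1}]\big)\Big)$$
is a supermartingale in $k$. Markov's inequality with $\lambda=D\xi^3/2$ yields
$$\Pr\Big[\sum_j\vartheta_j^uZ_j\ge D,\ W\le2/\xi^3\Big]\le e^{-D^2\xi^3/4}=\xi/n^2.\tag{10}$$

**Step 4: conclusion.** Let $\mathcal G$ be the event that $\tau=\infty$ and $\sum_j\vartheta_j^uZ_j<D$ for every $u$. It is determined by the final history. By (8)–(10) and a union bound over $u$,
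$$\Pr[\mathcal E\setminus\mathcal G]\le3\xi f_w+\xi/n.$$
On $\mathcal G$, equation (7) bounds the final value of every $H^u$ by $\delta_0e^D=\xi$. This includes $u=X_w$, even though that user is selected by the search. Hence
$$\Pr[\mathcal E,\ X_w\ne\bot,\ C\in\mathcal U_{X_w}]\le\xi\Pr[X_w\ne\bot]+3\xi f_w+\xi/n.$$
Sum over $w$, using $\sum_w\Pr[X_w\ne\bot]=\sigma(O)\ge1$ and $\sum_wf_w=F(x)$. ∎

**Theorem 5.** *For fixed $\eta\in(0,1)$, a gain oracle with failure probability $\delta$ can be implemented in time $(n+m)2^{O(\sqrt{\log n})}\operatorname{polylog}(n/\delta)$ and space $(n+m)\operatorname{polylog}(n/\delta)$.*

*Proof.* Let $\xi=\eta/9$, with $\delta_0$ as in Theorem 4. A *batch* draws $O(\delta_0^{-1}\log(n/\delta))$ independent cascades $C$. For each one it estimates all the $g_C(u)$ within a factor $1\pm\xi$ by Lemma 6, and it averages the results.

Run $O(\log(n/\delta))$ batches. Return as $g(u)$ the smallest batch average, divided by $(1+\xi)^2$. Only running sums and minima are stored, so the resource bounds hold.

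By (6) and Markov's inequality, the exact average of $g_C(u)$ over a batch is at most $(1+\xi)\partial_uF(x)$ with probability at least $\xi/(1+\xi)$. With the required probability, every $u$ has such a batch. This gives (G1).

For (G2), let $y_u$ be the least $y\ge0$ with $\Pr[g_C(u)>y]\le\delta_0$. Let $\mu_u=\mathbb E\min\{g_C(u),y_u\}$. By minimality, $\mu_u\ge\delta_0y_u$. Chernoff's bound for the truncated variables shows that, with the required probability, every exact batch average is at least $(1-\xi)\mu_u$. Hence
$$g(u)\ge(1-4\xi)\mu_u\quad\text{for all }u.\tag{11}$$

The rest of the argument uses only (11), so it applies to all $O$ simultaneously. We may assume $F(x)\le\sigma(O)$, since otherwise (G2) is trivial.

The family $\mathcal U_u=\{C:g_C(u)>y_u\}$ is closed under subsets and has probability at most $\delta_0$. By (6), both $\mu_u$ and $\psi_O(u)$ are at least $\sum_w\Pr[X_w=u,\ s\not\to w,\ C\notin\mathcal U_u]$. Theorem 4 therefore gives
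$$\begin{aligned}\sum_{u\in O}\min\{\mu_u,\psi_O(u)\}&\ge\sum_w\Pr[X_w\ne\bot,\ s\not\to w]-5\xi\,\sigma(O)\\&\ge(1-5\xi)\sigma(O)-F(x).\end{aligned}$$
By (11), replacing $\mu_u$ with $g(u)$ loses at most a further $4\xi\,\sigma(O)$. This proves (G2). ∎

### 4.3 Scalable Revenue Maximization

*Proof of Theorem 1.* Allocate makes $K+2=O(\log(nh))$ passes, including the preliminary pass and the trimming pass.

One call of Demand uses Lemma 6 once to find the admissible users. It then makes $O(\log n)$ calls of Grow, each with $O(\log^2n)$ oracle calls. Trim makes $O(\log n)$ value queries. Every nonzero vector sent to the value oracle has a coordinate at least $\eta/(2n)$. So Lemma 6, with its output rescaled, implements that oracle, and Theorem 5 implements the gain oracle. This gives the time bound.

Between turns we store four numbers per user: a price, a counter, a threshold and an owner. The workspace of a turn is reused. This gives the memory bound.

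Choose the failure probabilities of the oracle calls to sum to at most $\delta$. The calls before trimming are independent of the thresholds. The guarantees of the calls in Trim hold for any given sets and orders, and the lower bounds $\pi(S^b)$ in Lemma 4 depend only on those sets and orders. The bound of Theorem 3 therefore loses at most a factor $1-\delta\ge1-\eta$. Since $16\eta=\varepsilon$, the theorem follows. ∎

## 5 Related work

**Social advertising.** The closest work is that of Aslay et al. [1] and Han et al. [2]. For $h\le2$ and large seeds, the ratios of [2] remain better than our $0.158$. Lakhotia and Kempe [11] obtain $1-1/e$ through RR sets and linear programming in a multi-advertiser model that limits the number of seeds. Tang and Yuan [12] study adaptive and non-adaptive seeding for one campaign whose budget pays for both seeds and engagements.

**Viral marketing.** Influence maximization was formulated as a discrete optimization problem in [5], and RR sets were introduced in [13]. Seddighin [3] and Zhang [4] reach $1-1/e-\varepsilon$ in nearly linear time when every user is available at unit cost. Cohen et al. [14] estimate marginal gains by deleting the covered nodes from a collection of sampled live graphs. Sadeh, Cohen and Kaplan [15] bound the number of such graphs needed for maximization, with a bound linear in the number of seeds. Požar [16] also aims to estimate all marginal gains at once. We know of no earlier oracle with the worst-case guarantees of Theorem 5.

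**Reliability and percolation.** Feng, Fu and Guo [17] approximate directed two-terminal reliability in time $\tilde O(nm)$ for fixed accuracy. Like Lemma 6, their algorithm restarts searches from saved states and treats nodes roughly in decreasing order of reliability. Lemma 5 and Theorem 4 are in the spirit of the gluing inequality conjectured by Kozma and Nitzan [18], which was recently proved for undirected graphs (see [19]). We do not use that result. Step 3 of Theorem 4 is the self-normalized martingale bound of Bercu and Touati [20].

**Submodular optimization.** The concave extension (1) is the Poisson rounding of Dughmi, Roughgarden and Yan [21]. Grow adapts the multiplicative schemes of Young [22], Chekuri and Quanrud [23], and Ene, Nguyen and Vladu [24]. Our gains need not decrease over time, so we count rounds using the fixed shares in (G2). The sequential price updates follow Garg and Könemann [25]. The use of Harris's inequality in (5) follows the analysis of contention resolution schemes [26].

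## 6 Conclusions

When single seeds are small relative to budgets, a host can approach the optimal ratio $1-1/e$ for any number of advertisers. It needs almost-linear time per advertiser and memory nearly linear in one copy of the network. A constant ratio holds for arbitrary seeds if budgets may be exceeded slightly.

These results are asymptotic. The exponent in $2^{O(\sqrt{\log n})}$ contains a factor $\varepsilon^{-3/2}$, and we have not implemented the algorithm. We leave three questions: (i) whether $\delta_0$ in Theorem 4 can be made independent of $n$, which would make the time nearly linear; (ii) how far the constant $0.158$ can be raised within the same resources; and (iii) whether a constant number of passes over the advertisers suffices.

## References

[1] C. Aslay, F. Bonchi, L. V. S. Lakshmanan, W. Lu. Revenue maximization in incentivized social advertising. arXiv:1612.00531.

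[2] K. Han, B. Wu, J. Tang, S. Cui, C. Aslay, L. V. S. Lakshmanan. Efficient and effective algorithms for revenue maximization in social advertising. SIGMOD 2021.

[3] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236.

[4] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

[5] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[6] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.

[7] J. van den Berg, O. Häggström, J. Kahn. Some conditional correlation inequalities for percolation and related processes. Random Structures & Algorithms, 2006.

[8] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci., 2005.

[9] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

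[10] M. Villén-Altamirano, J. Villén-Altamirano. RESTART: a method for accelerating rare event simulations. ITC 1991.

[11] K. Lakhotia, D. Kempe. Approximation algorithms for coordinating ad campaigns on social networks. arXiv:1908.09185.

[12] S. Tang, J. Yuan. Submodular optimization beyond nonnegativity: adaptive seed selection in incentivized social advertising. arXiv:2109.15180.

[13] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[14] E. Cohen, D. Delling, T. Pajor, R. F. Werneck. Sketch-based influence maximization and computation: scaling up with guarantees. CIKM 2014.

[15] G. Sadeh, E. Cohen, H. Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301.

[16] M. Požar. Highly scalable influence maximization: all marginal gain estimates for the cost of one. arXiv:2611.36498.

[17] W. Feng, Y. Fu, H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523.

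[18] G. Kozma, S. Nitzan. A reduction of the θ(p_c) = 0 problem to a conjectured inequality. arXiv:2401.12397.

[19] J.-B. Gouéré. On the proof of the Kozma-Nitzan conjecture. arXiv:2610.30063.

[20] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.

[21] S. Dughmi, T. Roughgarden, Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. STOC 2011.

[22] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.

[23] C. Chekuri, K. Quanrud. Submodular function maximization in parallel via the multilinear relaxation. SODA 2019.

[24] A. Ene, H. L. Nguyen, A. Vladu. Submodular maximization with matroid and packing constraints in parallel. STOC 2019.

[25] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput., 2007.

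[26] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput., 2014.
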